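# The exchange rate between labelled and positive examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton showed that, for one particular prior, a Bayesian learner given only positive examples has almost the same upper bound on expected error as a learner given labelled examples. This paper compares the errors themselves, for every prior and every instance distribution. Suppose that posterior sampling has expected error $\epsilon$ after $m$ labelled examples, and that all concepts have generality between $\gamma/\rho$ and $\gamma\le\frac12$. We determine how many positive examples guarantee error $c\epsilon$, as $\epsilon\to0$ and $m\epsilon\to\infty$. For $c>\rho$ the number which is sufficient, and in the worst case necessary, is

$$(1+o(1))\;\gamma\,\frac{c-1}{c-1-\ln c}\;m\ln\frac1\epsilon .$$

For $1<c<\rho$ no number suffices. If the learner is told how many negative examples were deleted from a random sample, the threshold disappears, and the same formula without $\gamma$ gives the sample size with no condition on the concepts. A finite-sample bound is also proved. No comparison of this kind holds for learners which maximise the posterior probability.

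## 1 Introduction

Gold [4] proved that positive examples do not suffice to identify regular languages in the limit. Muggleton [11] replied that the obstacle disappears when targets and examples are drawn at random and a small error is tolerated. For a prior proportional to $1/i^2$ on the $i$th hypothesis, he bounded the expected error after $m$ positive examples by $(2.33+2\ln m)/m$. For labelled examples, that is, a mixture of positives and negatives, his bound was $(1.51+2\ln m)/m$. He then tested on three problems the hypothesis that the two errors are of similar order in every domain.

Two upper bounds can be close while the quantities they bound are far apart. Later comparisons, discussed in Section 6, also concern upper bounds, or the hardest distribution for a given class. They leave a basic question unanswered. *If all we know about a domain is that $m$ labelled examples give error $\epsilon$, how many positive examples are needed to do nearly as well?*

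This paper answers the question, including the leading constant. The cost of discarding the negative examples can be paid partly in data and partly in error, and the trade-off is governed by the function

$$K(c)=\frac{c-1}{c-1-\ln c},\qquad c>1 .$$

Nothing is assumed about the entropy of the prior, the VC dimension of the class or the representation of hypotheses.

Sections 2 and 3 describe the framework and the learner. Section 4 states the main results and explains where $K$ comes from. Section 5 treats two other learners, and Section 6 discusses earlier work and open problems. The proofs are in the appendices.

## 2 Bayes' framework for three kinds of example

We use the setting of [11]. A *domain* consists of a countable instance space $X$, a countable class $\mathcal H\subseteq2^X$, and distributions $D_X$ and $D_{\mathcal H}$ on them, both known to the learner. The target $T$ is drawn from $D_{\mathcal H}$. The *generality* of a set $H$ is $g(H)=D_X(H)$, and

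$$\mathrm{Error}(H,T)=D_X(H\setminus T)+D_X(T\setminus H).$$

Examples are independent given $T$, and come in three kinds.

- A **labelled** example is $(x,1_T(x))$ with $x$ drawn from $D_X$.
- A **positive** example is drawn from $D_X$ conditioned on $T$.
- A **censored** example is formed by drawing $x$ from $D_X$ and reporting $x$ if $x\in T$ and a blank otherwise.

A censored sample is thus a labelled sample whose negative examples have been counted and then deleted.

Throughout, $0<\gamma\le\frac12$ and $\rho\ge1$. A *$(\gamma,\rho)$-domain* is one in which $\gamma/\rho\le g(H)\le\gamma$ for all $H\in\mathcal H$. The bound $\frac12$ is the one assumed in [11], and $\rho$ measures how uncertain the learner is about the generality of the target.

## 3 Bayes' posterior sampling

After $n$ positive examples, a consistent hypothesis has posterior probability proportional to Muggleton's function

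$$f_n(H)=D_{\mathcal H}(H)\,g(H)^{-n}.$$

After labelled examples, it has posterior probability proportional to $D_{\mathcal H}(H)$. Our learner draws its hypothesis from the posterior. This is the Gibbs learner studied by Haussler, Kearns and Schapire [6]. Its expected errors from labelled, positive and censored samples are written $EE^{\pm}(m)$, $EE^{+}(n)$ and $EE^{*}(n)$.

Write $\langle f\rangle=\sum_xD_X(x)f(x)$. For any data $U$ put

$$p_U(x)=\Pr(x\in T\mid U),\qquad B(U)=\mathbb E\langle p_U(1-p_U)\rangle .$$

Given $U$, the sampled hypothesis and the target are independent and identically distributed. The expected error of the learner is therefore $2B(U)$. Since $p_U$ is a conditional expectation,

$$B(U)=\mathbb E\langle p_U(1-1_T)\rangle=\min_f\ \mathbb E\langle(1_T-f)^2\rangle, \tag{1}$$

where $f$ ranges over all forecasts $X\to[0,1]$ computed from $U$. Thus more data never increases $B$, and results about posterior sampling are also results about the best possible forecaster under squared loss.

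The least expected error of any classifier is $\mathbb E\langle\min(p_U,1-p_U)\rangle$. We write it as $OE$, with the same superscripts. It satisfies

$$\tfrac12EE\le OE\le EE. \tag{2}$$

## 4 Comparison of expected errors

### 4.1 A bound for every domain

**Theorem 1 Finite-sample comparison.** *Let $c>1$, $m\ge1$, $0<\delta\le\epsilon\le1$ and $M=(\sqrt m+\sqrt{\ln(1/\delta)})^2$. Consider any domain with $EE^\pm(m)\le\epsilon-\delta$.*

*(a) If it is a $(\gamma,\rho)$-domain and $n\ge\gamma K(c)M\ln(15/\epsilon)$, then $EE^+(n)\le(2\rho-1)c\epsilon$.*

*(b) If $n\ge K(c)M\ln(15/\epsilon)$, then $EE^*(n)\le c\epsilon$.*

**Proof.** See Appendix A. □

For example, suppose $EE^\pm(m)=O(m^{-\alpha})$ with $\alpha>0$. Then $EE^*(n)=O((\ln n/n)^\alpha)$. The same holds for $EE^+(n)$ in any $(\gamma,\rho)$-domain. The learner need not know $m$, $\epsilon$ or $\alpha$.

### 4.2 The exact rate

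Fix $\gamma$, $\rho$ and $c>1$. Let $N^+(m,\epsilon)$ be the least $n$ such that

$$EE^\pm(m)\le\epsilon\quad\text{implies}\quad EE^+(n)\le c\epsilon$$

in every $(\gamma,\rho)$-domain. Put $N^+(m,\epsilon)=\infty$ if there is no such $n$. Define $N^*(m,\epsilon)$ in the same way for $EE^*$, with all domains allowed.

**Theorem 2 Exchange rate.** *Let $\epsilon\to0$ and $m\epsilon\to\infty$.*

*(a) If $c>\rho$, then $N^+(m,\epsilon)=(1+o(1))\,\gamma K(c)\,m\ln(1/\epsilon)$.*

*(b) If $1<c<\rho$, then eventually $N^+(m,\epsilon)=\infty$.*

*(c) For every $c>1$, $N^*(m,\epsilon)=(1+o(1))\,K(c)\,m\ln(1/\epsilon)$.*

**Proof.** See Appendix B. □

This limit includes the regime of Muggleton's bounds, in which $\epsilon$ is of order $\ln m/m$. The function $K$ behaves like $2/(c-1)$ near $c=1$ and decreases to $1$.

| Error factor $c$ | 1.1 | 1.5 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
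| $K(c)$ | 21.3 | 5.29 | 3.26 | 1.86 | 1.34 | 1.05 |

The rate in (a) does not depend on $\rho$. Uncertainty about generality rules out error factors below $\rho$, and costs nothing to first order above $\rho$. In (b) the offending domain depends on $n$, so the conclusion is that no bound in terms of $m$ and $\epsilon$ exists.

### 4.3 Origin of the constant

The following is an informal account of the proofs.

For the lower bound, divide the instances into columns, each of $q$ cells. A secret key selects one cell in each column. The target contains all the other cells, and a random fraction $a$ of each selected cell. The omitted points have mass $\mu\approx\gamma(1-a)/q$.

A negative example exposes a selected cell, so a labelled example carries about $\mu\ln q$ nats about the key. A positive example carries only about

$$\frac{1-a+a\ln a}{q}\approx\frac{\mu}{\gamma K(1/a)}$$

nats. The error stays near $2\mu$ until the key is found, and then falls to $2a\mu$. Taking $a$ near $1/c$ and $q$ of order $1/\epsilon$ gives the rate in Theorem 2.

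For the upper bound, start with the labelled sample, and replace labelled examples by positive ones while holding the error at $c\epsilon$. Keep track of how much the withdrawn examples would still reveal about $T$. At this error level, withdrawing a labelled example adds at most about $\frac{c\epsilon}2\ln\frac1\epsilon$ nats to that quantity. When $\rho=1$, each new positive example removes at least $c\epsilon/(2\gamma K(c))$ nats. The quantity cannot become negative, which limits the number of positive examples that the exchange can take.

## 5 Other learners

Define $N^+_{\rm opt}$ like $N^+$, with $OE$ in place of $EE$ on both sides of the implication.

**Theorem 3 Optimal classifiers.** *Let $c>2\rho$, $\epsilon\to0$ and $m\epsilon\to\infty$. Then*

$$K(c+1)-o(1)\ \le\ \frac{N^+_{\rm opt}(m,\epsilon)}{\gamma\,m\ln(1/\epsilon)}\ \le\ K(c/2)+o(1).$$

**Proof.** See Appendix B. □

Both bounds tend to $1$ as $c$ grows. So if a large constant factor in error is tolerated, a labelled example is worth $\gamma\ln(1/\epsilon)$ positive ones in the worst case, for optimal classifiers as well as for posterior sampling.

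The learners in [11] are based on maximising the posterior. Call a learner which returns a hypothesis of greatest posterior probability a *MAP learner*. For such learners there is no finite exchange rate, even when generality is known exactly.

**Theorem 4 Maximising the posterior.** *Let $0<\epsilon\le1$ and $m\ge(2/\gamma)\ln(3/\epsilon)$. For every $n$ there is a finite $(\gamma,1)$-domain in which every MAP learner has expected error at most $\epsilon$ from $m$ labelled examples, and at least $\gamma/2$ from $n$ positive examples.*

**Proof.** See Appendix C. □

## 6 Conclusion

Knowing $D_X$ amounts to having unlimited unlabelled data, so the closest later work concerns learning from positive and unlabelled examples, a model studied by Denis [3]. Liu et al. [8] showed that $O((d/\epsilon)\ln(1/\epsilon))$ examples of each kind suffice, at fixed confidence, for a class of VC dimension $d$. Mansouri and Ben-David [9] gave a nearly matching lower bound on the number of positive examples. They also found that an unknown class prior forces a multiplicative loss in agnostic learning, which is analogous to Theorem 2(b). Niu et al. [12] compared positive-unlabelled with supervised learning through upper bounds on estimation error. Ben-David et al. [1] characterised proper positive-only learnability when the distribution is unknown.

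The VC bounds put the two worst-case sample sizes for a class within a logarithmic factor. They give no such comparison in a domain where the labelled learner does much better than the worst case. The covering argument of Benedek and Itai [2] does apply to a fixed distribution, and turns a learner using $m$ labels into a list of $2^m$ candidates. However, choosing among these by a union bound takes of order $m/\epsilon$ examples. Theorems 1 and 2 hold domain by domain, have $\ln(1/\epsilon)$ in place of $1/\epsilon$, and identify the constant.

Several tools are borrowed. The link between Gibbs error and the information in a label comes from [6]. Integrating an error curve to obtain mutual information is the idea behind the I-MMSE formula [5] and the area theorems of coding theory [10]. Kougang-Yombi and Hązła [7] compare the information in erasure and noisy channels for arbitrary inputs, up to an additive term. The covering argument of [2] is used below to estimate generality, and the lower bound uses a standard likelihood-threshold converse, as in [13]. The steps particular to this paper are the exchange at constant error, the sharp estimate for a positive example, and the treatment of unknown generality.

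Some questions remain open. Theorem 2 does not cover $c=\rho$, and Theorem 3 does not give the exact constant for fixed $c$. The results concern sample size only, and sampling from the posterior may be computationally hard.

Muggleton's hypothesis therefore fails in the worst case at equal sample sizes, but it holds after a logarithmic increase in data. It is enough that the learner samples from the posterior, and either knows the generality of the target within a constant factor or knows how many negative examples were withheld.

## References

[1] S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

[2] G.M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

[3] F. Denis. PAC learning from positive statistical queries. In *Algorithmic Learning Theory*, 1998.

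[4] E.M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[5] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

[6] D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

[7] D. Kougang-Yombi and J. Hązła. A quantitative version of more capable channel comparison. arXiv:2401.14214, 2024.

[8] B. Liu, W.S. Lee, P.S. Yu and X. Li. Partially supervised classification of text documents. In *International Conference on Machine Learning*, 2002.

[9] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[10] C. Méasson, A. Montanari, T. Richardson and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Transactions on Information Theory*, 55:4793–4821, 2009.

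[11] S. Muggleton. Learning from positive data. In *Inductive Logic Programming (ILP-96)*, LNAI 1314. Springer, 1997.

[12] G. Niu, M.C. du Plessis, T. Sakai, Y. Ma and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *Advances in Neural Information Processing Systems 29*, 2016.

[13] S. Verdú and T.S. Han. A general formula for channel capacity. *IEEE Transactions on Information Theory*, 40:1147–1157, 1994.

## A Proof of Theorem 1

Mutual information $I$ and binary entropy $h$ are measured in nats. We write $Y^s$ for the first $s$ positive (or censored) examples, and $Z^j$ for the first $j$ examples of a separate labelled sequence.

Appendix B needs part (a) in a slightly more general form, which we prove here.

**Side information.** The learner also holds a discrete random variable $S$, jointly distributed with $T$. Some function $\hat g$ of $S$ satisfies

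$$\hat g/\rho\le g(T)\le\hat g\le\gamma .$$

Given $(T,S)$, examples are drawn from $T$ as usual. The hypothesis becomes $2B(S,Z^m)\le\epsilon-\delta$, and the conclusion becomes $2B(S,Y^n)\le(2\rho-1)c\epsilon$. Part (a) is the case in which $S$ is constant and $\hat g=\gamma$.

### A.1 An entropy inequality

For $0<u\le1$, the function $\psi_u(y)=y/(u+(1-u)y)$ is increasing and concave on $[0,1]$. Direct integration gives

$$-y\ln y=(1-y)\int_0^1\psi_u(y)\,du. \tag{3}$$

Hence the function

$$\kappa(y)=\int_0^1(1-\psi_u(y))\,du$$

is decreasing and convex. It has $\kappa(1)=0$, and $\kappa(y)=1+y\ln y/(1-y)$ for $y<1$. In particular $\kappa(1/c)=1/K(c)$.

Let $\theta-\beta y$ be the tangent to $\kappa$ at $y=1/c$. It lies below $\kappa$, in particular at $y=1$, so

$$\theta-\beta/c=1/K(c),\qquad 0<\theta\le\beta. \tag{4}$$

**Lemma 1.** *Let $w$ be a random variable in $[0,1]$ with mean $W$, and let $\mathrm{Ent}(w)=\mathbb E[w\ln w]-W\ln W$. Then*

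$$\mathrm{Ent}(w)\ge\theta W(1-W)-\beta\,\mathbb E[w(1-w)].$$

**Proof.** Assume $0<W<1$, since otherwise both sides vanish. Put

$$y=\frac{\mathbb E[w(1-w)]}{W(1-W)}\in[0,1].$$

Reweight the law of $w$ by the density $(1-w)/(1-W)$. The new mean is $yW$, so Jensen's inequality gives

$$\mathbb E[(1-w)\psi_u(w)]\le(1-W)\psi_u(yW).$$

By (3),

$$\mathrm{Ent}(w)\ge(1-W)\int_0^1\big(\psi_u(W)-\psi_u(yW)\big)\,du.$$

The integrand satisfies

$$\frac{Wu(1-y)}{(u+(1-u)W)(u+(1-u)yW)}\ \ge\ \frac{Wu(1-y)}{u+(1-u)y}=W(1-\psi_u(y)).$$

Therefore $\mathrm{Ent}(w)\ge W(1-W)\kappa(y)\ge W(1-W)(\theta-\beta y)$. □

### A.2 The information in one example

For $v,z\ge0$ let $k(v,z)=v\ln(v/z)-v+z\ge0$, with the usual conventions at zero. For data $U$, the density with respect to $D_X$ of a fresh positive example is

$$r_U(x)=\mathbb E[1_T(x)/g(T)\mid U].$$

So if $V=(U,Z)$ and $Y$ is a fresh positive example, then

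$$I(Y;Z\mid U)=\mathbb E\langle k(r_V,r_U)\rangle. \tag{5}$$

**Lemma 2.** *Let $U$ include $S$, let $V=(U,Z)$, and let $Y$ be a fresh positive example. Then*

$$\gamma\,I(Y;Z\mid U)\ge\theta B(U)-(2\rho-1)\beta B(V).$$

*For a fresh censored example, the inequality holds in every domain with $\gamma$ and $\rho$ replaced by $1$.*

**Proof.** The function $k$ is homogeneous of degree one. Also $k(v,z)$ is the integral of $|y-v|/y$ over the interval between $v$ and $z$, so truncating both arguments at $1$ cannot increase it.

Fix $x$ and condition on $U$. Put

$$p=p_V(x),\qquad w=\min(1,\hat g\,r_V(x)),\qquad P=\mathbb Ep=p_U(x),\qquad W=\mathbb Ew.$$

The number $z=\min(1,\hat g\,r_U(x))$ is now constant, and

$$\gamma\,\mathbb E\,k(r_V(x),r_U(x))\ \ge\ \mathbb E\,k(w,z)=\mathrm{Ent}(w)+k(W,z)\ \ge\ \mathrm{Ent}(w). \tag{6}$$

The bounds on $g(T)$ give $p\le w\le\rho p$. Let $\Delta=w-p$. By $P\le W$, Lemma 1 and $\theta\le\beta$,

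$$\theta P(1-P)\le\theta W(1-W)+\theta W\,\mathbb E\Delta\le\mathrm{Ent}(w)+\beta\,\mathbb E[w(1-w)+\Delta].$$

Moreover

$$w(1-w)+\Delta=w(1-p)+(1-w)\Delta\le(2\rho-1)\,p(1-p).$$

Combine these with (6), average over $x$ and $U$, and use (5).

A censored example equals $x$ with probability $D_X(x)p_V(x)$ given $V$. Dropping the nonnegative $k$-term for the blank gives $I(Y;Z\mid U)\ge\mathbb E\langle k(p_V,p_U)\rangle$. Now apply Lemma 1 to $w=p_V(x)$, conditionally on $U$. □

**Lemma 3.** *Let $\phi(y)=y\ln(e^2/y)$. A fresh labelled example $Z$ satisfies $I(T;Z\mid U)\le\phi(B(U))$.*

**Proof.** The instance is independent of $(T,U)$, and the label is determined by the instance and $T$. Hence $I(T;Z\mid U)=\mathbb E\langle h(p_U)\rangle$. Since $-y\ln y\le1-y$,

$$h(p)+p(1-p)\ln\big(p(1-p)\big)=-p^2\ln p-(1-p)^2\ln(1-p)\le2p(1-p).$$

Thus $h(p)\le\phi(p(1-p))$. The function $\phi$ is concave, so Jensen's inequality completes the proof. □

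### A.3 Exchanging examples at constant error

We prove (a) with side information. Part (b) follows by the same argument, with $S$ constant and with $\gamma$ and $\rho$ replaced by $1$.

Let the labelled examples arrive at the times of an independent Poisson process $(\nu_t)$ of rate one. For an integer $s\ge0$ and $0\le t\le M$, let $U_{s,t}=(S,Y^s,Z^{\nu_t})$. Let $Z_{>t}$ be the list of labelled examples arriving in $(t,M]$. Define

$$b(s,t)=B(U_{s,t}),\qquad J(s,t)=I(T;Z_{>t}\mid U_{s,t}).$$

The function $b$ is nonincreasing in both arguments. It is continuous in $t$, being a Poisson average of bounded numbers. Also $0\le J\le M\ln2$ and $J(s,M)=0$.

The Chernoff bound gives

$$\Pr(\nu_M\le m)\le e^{-M}(eM/m)^m\le e^{-(\sqrt M-\sqrt m)^2}=\delta.$$

Since $B\le\frac14$, it follows that

$$b(s,M)\le(\epsilon-\delta)/2+\delta/4\le\epsilon/2. \tag{7}$$

*Change in $t$.* Put $F(j)=I(T;Z^j\mid S,Y^s)$. Then $J(s,t)=\mathbb EF(\nu_M)-\mathbb EF(\nu_t)$. The increments of $F$ are bounded, so the Poisson average may be differentiated term by term. By Lemma 3,

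$$-\partial_tJ(s,t)=\mathbb E[F(\nu_t+1)-F(\nu_t)]\le\phi(b(s,t)). \tag{8}$$

*Change in $s$.* Expand $I(T,Y_{s+1};Z_{>t}\mid U_{s,t})$ by the chain rule in both orders. Since $Y_{s+1}$ and $Z_{>t}$ are independent given $(T,U_{s,t})$,

$$J(s,t)-J(s+1,t)=I(Y_{s+1};Z_{>t}\mid U_{s,t}).$$

As $B(U_{s,t},Z_{>t})=b(s,M)$, Lemma 2 and (7) give

$$\gamma\big(J(s,t)-J(s+1,t)\big)\ge\theta\,b(s,t)-(2\rho-1)\beta\epsilon/2. \tag{9}$$

*The exchange.* Let $\lambda=(2\rho-1)c\epsilon/2$, and suppose for a contradiction that $b(n,0)>\lambda$. For $0\le s\le n$, let $t_s$ be the largest $t\le M$ with $b(s,t)\ge\lambda$. By (7) and continuity, $b(s,t_s)=\lambda$. Setting $t_{-1}=M$, monotonicity gives $t_{-1}\ge t_0\ge\dots\ge t_n\ge0$.

On $[t_s,t_{s-1}]$ we have $b(s,t)\le\lambda<\frac14$, and $\phi$ is increasing on $[0,\frac14]$. So (8) gives

$$J(s,t_s)-J(s,t_{s-1})\le(t_{s-1}-t_s)\,\phi(\lambda).$$

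By (9) and (4),

$$J(s+1,t_s)-J(s,t_s)\le-\frac{\lambda(\theta-\beta/c)}{\gamma}=-\frac{\lambda}{\gamma K(c)}.$$

Add both inequalities over $s=0,\dots,n$. The left sides telescope, and $J(0,M)=0$, so

$$0\le J(n+1,t_n)\le M\phi(\lambda)-\frac{(n+1)\lambda}{\gamma K(c)}.$$

Since $\lambda\ge\epsilon/2$ and $2e^2<15$, this yields $n+1\le\gamma K(c)M\ln(15/\epsilon)$, contrary to the choice of $n$. Hence $2b(n,0)\le2\lambda$, as required. □

## B Proof of Theorems 2 and 3

Write $L=\ln(1/\epsilon)$, and note that $L=o(m)$. Asymptotic notation may depend on the fixed parameters, but is uniform over domains.

### B.1 Upper bounds

The upper bound in Theorem 2(c) follows from Theorem 1(b). Use $(1+\eta)\epsilon$, $\eta\epsilon$ and $c/(1+\eta)$ in place of $\epsilon$, $\delta$ and $c$. Then $M\sim m$, and $\eta>0$ can be taken arbitrarily small.

For Theorem 2(a) we must remove the factor $2\rho-1$. Fix $c'\in(\rho,c)$ and $\eta>0$ with

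$$(1+\eta)^3(1+2\eta)c'<c.$$

Take a $(\gamma,\rho)$-domain with $EE^\pm(m)\le\epsilon$. Let $n_1=\lceil\eta mL\rceil$ and $S=Y^{n_1}$.

**Step 1: estimating generality.** By (2), the optimal classifier has expected error at most $\epsilon$ from $m$ labelled examples. Fix a sequence of $m$ instances on which this remains true. The outputs of the classifier over all labellings form a fixed list $\mathcal C$ of at most $2^m$ sets, and

$$\mathbb E\min_{C\in\mathcal C}\mathrm{Error}(C,T)\le\epsilon. \tag{10}$$

Choose $\xi\in(0,\frac13)$ with $(1+\xi)/(1-3\xi)\le1+\eta$. Call $C\in\mathcal C$ *accepted* if it contains at least a fraction $1-2\xi$ of the examples in $S$. Let $\hat g$ be the minimum of $\gamma$ and the numbers $g(C)/(1-3\xi)$ for accepted $C$.

By Hoeffding's inequality, all the observed fractions are within $\xi$ of their means $D_X(C\cap T)/g(T)$, except with probability at most $2^{m+1}e^{-2\xi^2n_1}=o(\epsilon)$. Suppose they are. Then every accepted $C$ has $g(C)\ge(1-3\xi)g(T)$, so $\hat g\ge g(T)$.

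Suppose also that some $C\in\mathcal C$ has error at most $\xi\gamma/\rho\le\xi g(T)$. That set is accepted and has $g(C)\le(1+\xi)g(T)$, so $\hat g\le(1+\eta)g(T)$. By (10) and Markov's inequality, such a set exists except with probability $O(\epsilon)$.

Writing $A$ for the event $g(T)\le\hat g\le(1+\eta)g(T)$, we have shown that

$$\Pr(g(T)>\hat g)=o(\epsilon),\qquad\Pr(A^c)=O(\epsilon). \tag{11}$$

**Step 2: learning with help.** Let $Z$ be a separate labelled sample of size $m$. Put

$$e_1=\mathbb E\big[1_A\langle(1_T-p_Z)^2\rangle\big],\qquad e_2=\mathbb E\big[1_{A^c}\langle(1_T-p_Z)^2\rangle\big],$$

so that $e_1+e_2\le\epsilon/2$. Let $Z'$ be a blank on $A$ and equal to $Z$ on $A^c$. Consider a learner with data $V=(Y^s,Z')$, where $s\ge n_1$. It knows whether $A$ holds. On $A^c$ it can use the forecast $p_Z$, so by (1)

$$\mathbb E\big[1_{A^c}\langle p_V(1-p_V)\rangle\big]\le e_2. \tag{12}$$

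The event $A$ depends only on $(T,S)$. Conditioned on $A$, the examples after $S$ and the labelled examples therefore satisfy the side-information assumptions of Appendix A, with $1+\eta$ in place of $\rho$. Under this conditioning, (1) gives $B(S,Z)\le e_1/\Pr(A)$.

Apply that result with $c'$ in place of $c$, with $2e_1/\Pr(A)+\eta\epsilon$ in place of $\epsilon$, and with $\delta=\eta\epsilon$. The number of further examples required is at most

$$n_2=\Big\lceil\gamma K(c')\Big(\sqrt m+\sqrt{\ln\tfrac1{\eta\epsilon}}\Big)^2\ln\tfrac{15}{\eta\epsilon}\Big\rceil\sim\gamma K(c')\,mL.$$

Multiplying the conclusion by $\Pr(A)$, we obtain for every $s\ge n_1+n_2$

$$\mathbb E\big[1_A\langle p_V(1-p_V)\rangle\big]\le(1+2\eta)c'\,(e_1+\eta\epsilon/2). \tag{13}$$

**Step 3: removing the help.** The instances in $Z$ are independent of the target and the positive examples, and its labels take at most $2^m$ values. Hence, for every $j$,

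$$\sum_{s<j}I(Y_{s+1};Z'\mid Y^s)=I(Y^j;Z')\le h(\Pr(A^c))+\Pr(A^c)\,m\ln2=O(\epsilon m).$$

Among the $n_1$ indices with $n_1+n_2\le s<2n_1+n_2$, one therefore has a summand that is $O(\epsilon/L)$. Fix this $s$ and put $U=Y^s$. By (5),

$$\mathbb E\langle k(r_V,r_U)\rangle=o(\epsilon). \tag{14}$$

If $z>(1+\eta)v$, then $k(v,z)\ge z\,k(1/(1+\eta),1)$. So there is a constant $C_\eta$ such that, pointwise,

$$r_U\le(1+\eta)r_V+C_\eta\,k(r_V,r_U).$$

Also $p_U\le\hat g\,r_U+\Pr(g(T)>\hat g\mid U)$. Using (1), (11) and (14), and then conditioning on $V$,

$$
\begin{aligned}
B(U)&=\mathbb E\langle p_U(1-1_T)\rangle\\
&\le(1+\eta)\,\mathbb E\langle\hat g\,r_V(1-1_T)\rangle+o(\epsilon)\\
&=(1+\eta)\,\mathbb E\langle\hat g\,r_V(1-p_V)\rangle+o(\epsilon).
\end{aligned}
$$

On $A$ we have $\hat g\,r_V\le(1+\eta)p_V$, and on $A^c$ we have $\hat g\,r_V\le\rho\,p_V$. By (12), (13) and $\rho<c'$,

$$
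\begin{aligned}
B(U)&\le(1+\eta)^2(1+2\eta)c'(e_1+\eta\epsilon/2)+(1+\eta)\rho\,e_2+o(\epsilon)\\
&\le(1+\eta)^3(1+2\eta)c'\,\epsilon/2+o(\epsilon).
\end{aligned}
$$

This is eventually at most $c\epsilon/2$. Thus

$$N^+(m,\epsilon)\le2n_1+n_2=(\gamma K(c')+2\eta+o(1))\,mL.$$

Letting $\eta\to0$ and $c'\to c$ proves the upper bound in Theorem 2(a).

For Theorem 3, (2) shows that $OE^\pm(m)\le\epsilon$ implies $EE^\pm(m)\le2\epsilon$. Apply the bound just proved with $2\epsilon$ and $c/2$, and use $OE^+\le EE^+$.

### B.2 Lower bounds

**Lemma 4.** *Fix a rational $a\in(0,1)$ and $\eta\in(0,\frac13)$. Let $q$ and $m$ be integers with $q\to\infty$ and $m/q\to\infty$. Put*

$$\mu=\frac{\gamma(1-a)}{q-1+a},\qquad n=\lfloor(1-3\eta)\,\gamma K(1/a)\,m\ln q\rfloor.$$

*There are finite $(\gamma,1)$-domains in which*

$$EE^\pm(m)\le(2a+o(1))\mu,\qquad OE^\pm(m)\le\Big(\frac a{1-a}+o(1)\Big)\mu,\qquad EE^+(n)\ge(2-o(1))\mu.$$

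**Proof.** *The domain.* Let $d=\lfloor(1-\eta)m\mu\rfloor$, which tends to infinity. Let $\Sigma$ be a set of $q^d$ *keys*. There is one column for every function $f:\Sigma\to\{1,\dots,q\}$. Column $f$ consists of cells $(f,1),\dots,(f,q)$. Each cell has $\ell$ points, where $\ell\ge n^3$ and $a\ell$ is an integer.

Let $X_0$ be the set of all these points, and spread mass $\gamma q/(q-1+a)\le1$ uniformly over it. The remaining mass goes to one further point, which belongs to no concept. All forecasts below are zero there.

To draw $T$, choose a key $\sigma$ uniformly and call the cells $(f,f(\sigma))$ *selected*. Include all unselected cells, and independently include a uniformly random $a\ell$-subset of each selected cell. Every concept determines its key, has generality $\gamma$, and omits mass $\mu$ from $X_0$, equally divided among the columns.

*Labelled examples.* The number of negative examples in $X_0$ is binomial with mean $m\mu\to\infty$, so it exceeds $d$ with probability $1-o(1)$. Each such example reveals $f(\sigma)$ for an independent, uniformly random $f$. A given wrong key survives $d+1$ of these tests with probability $q^{-d-1}$. Hence $\sigma$ is the only surviving key with probability $1-o(1)$.

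If only one key survives, forecast $a$ on its selected cells and $1$ on the rest of $X_0$. The selected cells have mass $\mu/(1-a)$, so the squared loss is $a\mu$. Otherwise forecast $1$ on $X_0$, with loss $\mu$. By (1), this proves the first bound. Replacing the forecast $a$ by $0$ gives a classifier which proves the second.

*Positive examples.* For $y\in X_0^n$, let $W_\sigma(y)$ count the entries lying in cells selected by $\sigma$. Put

$$\Lambda_\sigma(y)=\Big(\frac q{q-1+a}\Big)^na^{W_\sigma(y)}.$$

Any $j$ specified points of a selected cell all belong to $T$ with probability at most $a^j$. So if the entries of $y$ are distinct,

$$\Pr(Y^n=y\mid\sigma)\le|X_0|^{-n}\Lambda_\sigma(y). \tag{15}$$

The entries of $Y^n$ are distinct with probability $1-o(1)$, because $\ell\ge n^3$.

For the true key, $W_\sigma(Y^n)$ is binomial with mean $na/(q-1+a)\to\infty$. By Chebyshev's inequality, in probability,

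$$\ln\Lambda_\sigma(Y^n)\sim\frac nq(1-a+a\ln a)=\frac{n(1-a)}{qK(1/a)}\sim(1-3\eta)\,m\mu\ln q.$$

Since $1-3\eta<(1-\eta)^2$, we have $\Lambda_\sigma(Y^n)\le q^{(1-\eta)d}$ with probability $1-o(1)$.

Let $\sigma'$ be the key of the learner's hypothesis. By (15),

$$\Pr(\sigma'=\sigma)\le o(1)+q^{-d}\sum_{z\in\Sigma}\ \sum_{y\in X_0^n}|X_0|^{-n}q^{(1-\eta)d}\Pr(\sigma'=z\mid y)=o(1)+q^{-\eta d}=o(1).$$

Two different keys select different cells in a fraction $1-1/q$ of the columns. Concepts with different keys are therefore at distance at least $2\mu(1-1/q)$. This proves the third bound. □

*Theorem 2(a).* Take a rational $a<1/c$ and a small $\eta$ with $(1+\eta)ac<1$. Choose $q$ so that $2a\mu\sim\epsilon/(1+\eta)$. Then $\ln q\sim L$ and $m/q\to\infty$. By Lemma 4, eventually $EE^\pm(m)\le\epsilon$ and $EE^+(n)>c\epsilon$. A $(\gamma,1)$-domain is also a $(\gamma,\rho)$-domain, so

$$N^+(m,\epsilon)\ge(1-3\eta-o(1))\,\gamma K(1/a)\,mL.$$

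Let $\eta\to0$ and $a\to1/c$.

*Theorem 2(c).* Use the same domains, with $n'=\lfloor(1-\eta)n/\gamma\rfloor$ censored examples. The number of non-blank examples is binomial with mean $\gamma n'$, and is independent of $T$. It is at most $n$ with probability $1-o(1)$. Therefore

$$EE^*(n')\ge(1-o(1))EE^+(n)\ge(2-o(1))\mu>c\epsilon,$$

and the same limits finish the proof.

*Theorem 3.* Take a rational $a<1/(c+1)$ and a small $\eta$ with $(1+\eta)ac<1-a$. Choose $q$ so that $a\mu/(1-a)\sim\epsilon/(1+\eta)$. Eventually $OE^\pm(m)\le\epsilon$, while (2) gives $OE^+(n)\ge(1-o(1))\mu>c\epsilon$. Let $\eta\to0$ and $a\to1/(c+1)$.

### B.3 The threshold

It remains to prove Theorem 2(b). Choose a rational $a$ with $1/\rho<a<1/c$, and $\eta>0$ with $(1+\eta)ac<1$. Put

$$\omega=\frac{\epsilon}{2(1+\eta)\gamma a(1-a)}.$$

Let $X_0$ consist of $\ell$ points of mass $\gamma/\ell$ each, with $a\ell$ an integer. The remaining mass goes to a point in no concept. With probability $1-\omega$ the target is *full*, meaning $T=X_0$. Otherwise it is *thin*, meaning a uniformly random $a\ell$-subset of $X_0$. This is a $(\gamma,\rho)$-domain.

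From labelled examples, forecast $a$ on $X_0$ if a negative example has appeared there, and forecast $1$ otherwise. By (1),

$$EE^\pm(m)\le2\omega\gamma(1-a)\big(a+(1-\gamma(1-a))^m\big).$$

This is eventually at most $\epsilon$, for all $\ell$ at once.

Now fix $\epsilon$, $m$ and any $n$, and let $\ell\to\infty$. The $n$ positive examples are distinct with probability tending to one. A given sequence of distinct points has probability $\ell^{-n}$ under the full type, and

$$(a\ell)^{-n}\prod_{i=0}^{n-1}\frac{a\ell-i}{\ell-i}\sim\ell^{-n}$$

under the thin type. The posterior probability of the thin type therefore tends to $\omega$.

The hypothesis and the target then have different types with probability tending to $2\omega(1-\omega)$. In that case the error is $\gamma(1-a)$. Hence

$$\liminf_{\ell\to\infty}EE^+(n)\ge\frac{(1-\omega)\,\epsilon}{(1+\eta)a}.$$

The right side exceeds $c\epsilon$ once $\epsilon$ is small, whatever the value of $n$. This completes the proofs of Theorems 2 and 3. □

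## C Proof of Theorem 4

Put $\tau=\epsilon/3$. Let $\ell>2n$ be a large even integer, and let $j=\lfloor\tau\ell\rfloor$. Take disjoint sets $Q$ and $R$ with $\ell+j$ and $\ell/2$ points respectively, each point having mass $\gamma/\ell$. The remaining mass goes to a point in no concept. Fix $Q_0\subset Q$ of size $\ell/2-n$. There are two kinds of concept.

- The *ordinary* concepts are the $\ell$-subsets of $Q$. They share prior mass $1-\tau$ equally.
- The *decoys* are the sets $R\cup Q_0\cup F$, where $F$ is an $n$-subset of $Q\setminus Q_0$. They share prior mass $\tau$ equally.

All concepts have generality $\gamma$, so both posteriors rank consistent concepts by their prior probability. There are at least $2^j$ ordinary concepts and at most $(2\ell)^n$ decoys. For large $\ell$, each decoy therefore outranks each ordinary concept.

Suppose $T$ is ordinary. Any $n$ positive examples lie in some decoy, so a MAP learner returns a decoy $H$. Then $D_X(T\setminus H)=D_X(H\setminus T)\ge\gamma/2$. The expected error from positive examples is at least $(1-\tau)\gamma\ge\gamma/2$.

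A labelled sample contains a point of $R$ except with probability $(1-\gamma/2)^m\le\tau$. If $T$ is ordinary, this point eliminates every decoy. Any two ordinary concepts are at distance at most $2j\gamma/\ell\le\tau$. Adding the probability $\tau$ that $T$ is a decoy, the expected error from labelled examples is at most $3\tau=\epsilon$. □
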